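\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Inst}{\mathcal{P}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\LTLf}{\textsc{ltl}$_f$}

\title{Mimicking with Target Mappings in Separated Domains:\\
A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that mimics another must answer each of its moves while acting in a
domain of its own. De Giacomo, Fried, Patrizi, and Zhu proved that deciding
whether this can be done is PSPACE-complete when the domains are given
explicitly, the specification is a conjunction of implications between
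reachability targets, and the mimicking agent chooses when to stop. We give a
shorter, self-contained proof of their theorem, including hardness for domains
that are acyclic apart from self-loops at sinks, and polynomial time for a
fixed specification. Both bounds come from writing the interaction as one
quantified sentence. A pumping argument shows that polynomially many
quantifiers suffice, and on two copies of a ladder graph the sentence
simplifies to any prescribed quantified CNF formula. In the same setting, the
argument also gives polynomial time for fixed domains.
\end{abstract}

\section{Introduction}

To \emph{mimic} an agent $A$, an agent $B$ has to reproduce the relevant
features of $A$'s behavior without knowing how that behavior will continue.
\citet{DFPZ} model this task as the problem of \emph{Mimicking Behaviors in
Separated Domains} (MBSD). Each agent moves in its own transition system, and a
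formula of Linear Temporal Logic on finite traces (\LTLf), the \emph{mapping
specification}, says which pairs of behaviors match.

Their central result concerns \emph{target} mappings, which have the form
$\bigwedge_i(\Diamond\varphi_i\to\Diamond\psi_i)$. Here $B$ decides when to
stop, and by then it must have reached $\psi_i$ if $A$ has reached $\varphi_i$.
For explicitly given domains, they show that the problem is in PSPACE, is in
PTIME when the mapping is fixed, and is PSPACE-hard already for domains whose
only cycles are self-loops at sinks. These are their Theorems~3 and~4; our
numbering and comparisons refer to the arXiv version. We reprove these
statements in full. Their other two classes of mappings, point-wise and
general, are handled by product constructions that we do not revisit.

The original upper bound builds a game arena with memory, proves the game
equivalent to MBSD, and uses memoryless winning strategies to pass to a second,
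truncated game. The original lower bound consists of two reductions, through an
auxiliary class of quantified formulas with at most one universal variable per
clause. Each reduction is verified by translating strategies in both
directions.

Our proof uses no game arena and no auxiliary problem. For the upper bound, we
take a smallest solution and observe that it never repeats a configuration. For
the lower bound, we let $B$ choose the values of \emph{all} variables, and use
the mapping to make it copy $A$ on the universal ones. Correctness then follows
from the equivalence
\[
  \forall a\,\exists b\,\bigl(b=a\wedge\theta(b)\bigr)\;\equiv\;\forall b\,\theta(b).
\]
The only outside facts we need are K\H{o}nig's lemma and the PSPACE-hardness of
quantified CNF formulas. As by-products, we recover the known polynomial-time
bound for tree-like domains, and lower the bound for fixed domains from PSPACE
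to PTIME.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix notation and define the
problem. Section~\ref{sec:target} contains the proofs.
Section~\ref{sec:related} traces the ideas we borrow, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantified Boolean Formulas}

A \emph{quantified CNF formula} is a sentence $Q_1x_1\cdots Q_nx_n\,M$, where
$n\ge1$, each $Q_i$ is $\forall$ or $\exists$, and $M$ is a conjunction of
clauses over the Boolean variables $x_1,\dots,x_n$. Deciding whether such a
sentence is true is PSPACE-complete \citep{SM73,GJ79}.

\subsection{Eventualities on Finite Traces}

We need just one temporal operator of \LTLf{} \citep{DV13}. Let $\pi$ be a
finite nonempty word whose letters are sets of propositions, and let $\beta$ be
a Boolean formula. Then $\pi\models\Diamond\beta$ means that some letter of
$\pi$ satisfies $\beta$. Boolean combinations of such formulas are read as
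usual. In particular, $\Diamond\top$ always holds.

\section{The Mimicking Problem}\label{sec:problem}

The following definitions are those of \citet{DFPZ}, specialized to the case in
which $B$ is the agent that stops.

\begin{definition}
A \emph{dynamic domain} $\D=(S,s_0,\delta,\lambda)$ over a finite set $\Prop$
consists of a finite set $S$ of states, an initial state $s_0$, and, for each
$s\in S$, a nonempty set $\delta(s)\subseteq S$ of successors and a label
$\lambda(s)\subseteq\Prop$.
\end{definition}

A \emph{trace with $h$ rounds}, for $h\ge0$, is a sequence $s_0\cdots s_h$ that
starts at the initial state and has $s_j\in\delta(s_{j-1})$ for $1\le j\le h$.
Infinite traces are defined likewise. Every trace counts as a prefix and as an
extension of itself.

An \emph{instance} $\Inst$ of MBSD consists of domains
$\D_A=(S,s_0,\delta^A,\lambda^A)$ and $\D_B=(T,t_0,\delta^B,\lambda^B)$ over
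disjoint sets $\Prop^A$ and $\Prop^B$, and a mapping specification $\Phi$.
Domains are always given explicitly, by listing states, successors and labels.
The \emph{combined complexity} takes the whole instance as input, the
\emph{domain complexity} fixes $\Phi$, and the \emph{mapping complexity} fixes
both domains.

An \emph{executable strategy} $\sigma$ maps the finite traces of $\D_A$ to $T$,
with $\sigma(s_0)=t_0$ and $\sigma(\tau s)\in\delta^B(\sigma(\tau))$ for every
trace $\tau s$ with at least one round. It answers $\tau=s_0\cdots s_h$ with
the trace $t_0\cdots t_h$ of $\D_B$ given by $t_j=\sigma(s_0\cdots s_j)$. The
\emph{joint word} of two such traces has the letters
$\lambda^A(s_j)\cup\lambda^B(t_j)$, for $j=0,\dots,h$. We say that $\sigma$
\emph{succeeds at} $\tau$ if this word satisfies $\Phi$.

\begin{definition}
A \emph{solution} to $\Inst$ is an executable strategy that succeeds at some
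finite prefix of every infinite trace of $\D_A$.
\end{definition}

The first $h$ rounds of an executable strategy are just a choice of each $t_j$
as a function of $s_1,\dots,s_j$. Any such choice of successors can be
continued, since every state has a successor. Hence, for any condition $\Gamma$
on pairs of traces with $h$ rounds, some executable strategy guarantees
$\Gamma$ against all such traces of $\D_A$ if and only if
\begin{equation}\label{eq:unfold}
  \forall s_1\,\exists t_1\,\cdots\,\forall s_h\,\exists t_h\;\;
  \Gamma(s_0\cdots s_h,\;t_0\cdots t_h),
\end{equation}
where $s_j$ ranges over $\delta^A(s_{j-1})$ and $t_j$ over $\delta^B(t_{j-1})$.

\section{Mimicking with Target Mapping Specifications}\label{sec:target}

From now on, $\Phi$ is a \emph{target mapping}
\[
  \Phi=\bigwedge_{i=1}^{k}(\Diamond\varphi_i\to\Diamond\psi_i).
\]
The \emph{targets} $\varphi_i$ and $\psi_i$ are Boolean formulas over $\Prop^A$
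and $\Prop^B$, respectively. We begin with a small example, and then prove the
upper and lower bounds, which are independent of each other.

\subsection{Target Mappings in a Caf\'e}

A host $A$ and a guest $B$ each move from an initial state to one of two
states, \emph{tea} and \emph{coffee}, and stay there. The propositions
$p_{\rm tea},p_{\rm cof}$ record the host's order, and $q_{\rm tea},q_{\rm cof}$
the guest's. The mapping
\[
  (\Diamond p_{\rm tea}\to\Diamond q_{\rm tea})\wedge
  (\Diamond p_{\rm cof}\to\Diamond q_{\rm cof})
\]
holds at the outset, so the guest can stop at once. If we add the conjunct
$\Diamond\top\to\Diamond(q_{\rm tea}\vee q_{\rm cof})$, the guest has to order,
and its only solution is to copy the host. In this way $A$ controls a choice
made in $B$'s domain, although the domains are separated. The lower bound will
use this once for each universal variable.

\subsection{Solving MBSD with Target Mappings}\label{sec:upper}

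Consider traces of $\D_A$ and $\D_B$ of equal length, ending in $s$ and $t$.
Their \emph{configuration} is $c=(s,t,X)$, where $X$ is the set of targets
satisfied by some letter of their joint word. It has two immediate properties.
\begin{itemize}
\item[(C1)] The joint word satisfies $\Phi$ iff $\varphi_i\in X$ implies
$\psi_i\in X$ for all $i$. We then call $c$ \emph{accepting}.
\item[(C2)] After a further round, with moves $s'$ and $t'$, the configuration
is $c[s',t']=(s',t',X')$, where $X'$ adds to $X$ the targets satisfied by
$\lambda^A(s')\cup\lambda^B(t')$.
\end{itemize}
Since $X$ only grows, it takes at most $2k+1$ values along a pair of traces. So
at most
\[
  N=(2k+1)\,|S|\,|T|
\]
distinct configurations occur along that pair. Call a trace of $\D_A$
\emph{open} for a strategy if the strategy succeeds at none of its prefixes.

\begin{lemma}\label{lem:horizon}
If $\Inst$ has a solution, then it has one with no open trace of $N$ rounds.
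\end{lemma}

\begin{proof}
The open traces of an executable strategy form a finitely branching, possibly
empty tree. The strategy is a solution iff this tree has no infinite branch,
that is, by K\H{o}nig's lemma, iff the tree is finite. Let $\sigma$ be a
solution with the fewest open traces.

Suppose that an open trace has $N$ rounds. Two of its $N+1$ prefixes, say
$\tau$ and a longer one $\tau\rho$, then have the same configuration under
$\sigma$. We let $B$ skip $\rho$: put
\[
  \sigma'(\tau\eta)=\sigma(\tau\rho\eta)
\]
for every trace $\tau\eta$ extending $\tau$, and $\sigma'=\sigma$ elsewhere.
This is an executable strategy, because $\tau$ and $\tau\rho$ end in the same
state and $\sigma(\tau)=\sigma(\tau\rho)$. By (C2), the configuration of
$\tau\eta$ under $\sigma'$ equals that of $\tau\rho\eta$ under $\sigma$. By
(C1), and since $\tau\rho$ is open for $\sigma$, the trace $\tau\eta$ is open
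for $\sigma'$ iff $\tau\rho\eta$ is open for $\sigma$. All other traces keep
their status. Thus the subtree of open traces at $\tau$ has been replaced by
its proper subtree at $\tau\rho$. So $\sigma'$ is a solution with fewer open
traces, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
For explicit domains and stop agent $B$, MBSD with target mappings is in PSPACE
for combined and mapping complexity, and in PTIME for domain complexity.
\end{theorem}

\begin{proof}
An executable strategy with no open trace of $N$ rounds is a solution. So, by
Lemma~\ref{lem:horizon} and~\eqref{eq:unfold}, $\Inst$ has a solution iff
\[
  \forall s_1\,\exists t_1\,\cdots\,\forall s_N\,\exists t_N\;
  (\text{one of } c_0,\dots,c_N \text{ is accepting}),
\]
where $c_0$ is the initial configuration and $c_j=c_{j-1}[s_j,t_j]$. This
sentence is equivalent to $\Win(c_0,N)$, where $\Win(c,m)$ holds for
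$c=(s,t,X)$ iff
\[
  c\text{ is accepting,}\quad\text{or}\quad m>0\ \text{ and }\
  \forall s'\in\delta^A(s)\;\exists t'\in\delta^B(t)\;\Win(c[s',t'],m-1).
\]
Depth-first evaluation keeps at most $N+1$ calls on the stack, each of
polynomial size, and so uses polynomial space.

Alternatively, we can cache the results. If $R$ configurations are reachable
from $c_0$, there are at most $(N+1)R$ distinct calls, so the time is
polynomial in $R$ and the size of $\Inst$. As $R\le4^k|S||T|$, this is
polynomial time when $\Phi$ is fixed.
\end{proof}

The recursion also yields a solution when one exists: until it succeeds, $B$
answers each move $s'$ with a witness $t'$ for the current call.

\subsection{PSPACE-Hardness}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For explicit domains and stop agent $B$, MBSD with target mappings is
PSPACE-hard in combined complexity. This holds even if the two domains have the
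same graph, and that graph is acyclic apart from self-loops at its sinks.
\end{theorem}

\begin{proof}
Let $F=Q_1x_1\cdots Q_nx_n\,M$ be a quantified CNF formula. We may assume that
$M$ contains the clause $x_n\vee\neg x_n$. Put $L_i=\{x_i,\neg x_i\}$.

Both domains are the \emph{ladder} of Figure~\ref{fig:ladder}. Its states are
an initial state $r$ and the $2n$ literals. The successor set of $r$ is $L_1$,
that of a literal in $L_i$ is $L_{i+1}$ for $i<n$, and a literal in $L_n$ has
only a self-loop. The state $r$ has the empty label, and a literal $\ell$ has
the label $\{p_\ell\}$ in $\D_A$ and $\{q_\ell\}$ in $\D_B$. The mapping is
\[
  \Phi\;=\;
  \bigwedge_{i:\,Q_i=\forall}\;\bigwedge_{\ell\in L_i}
     (\Diamond p_\ell\to\Diamond q_\ell)
  \;\;\wedge\;\;
  \bigwedge_{C\text{ clause of }M}
     \Bigl(\Diamond\top\to\Diamond\bigvee_{\ell\in C}q_\ell\Bigr).
\]
This instance is computable in polynomial time.

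In round $i\le n$, agent $A$ picks $a_i\in L_i$ and then $B$ picks
$b_i\in L_i$. We identify a literal in $L_i$ with the value of $x_i$ that makes
it true. Before round $n$, the conjunct for $x_n\vee\neg x_n$ is false. After
round $n$, no new state is visited, so the truth of $\Phi$ no longer changes.
An executable strategy is therefore a solution iff it succeeds at every trace
with exactly $n$ rounds. At that moment, the first part of $\Phi$ says that
$b_i=a_i$ whenever $Q_i=\forall$, and the second says that $M(b_1,\dots,b_n)$
is true. By~\eqref{eq:unfold}, a solution exists iff
\[
  \forall a_1\,\exists b_1\,\cdots\,\forall a_n\,\exists b_n\;
  \Bigl(\,\bigwedge_{i:\,Q_i=\forall}b_i=a_i\;\wedge\;M(b_1,\dots,b_n)\Bigr).
\]
Move each equation $b_i=a_i$ outward until it directly follows $\exists b_i$.
This is allowed because it mentions no later variable. The $i$-th pair of
quantifiers now simplifies as follows, where $\theta$ is the rest of the
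sentence and does not contain $a_i$:
\begin{align*}
  \forall a_i\,\exists b_i\,(b_i=a_i\wedge\theta)&\;\equiv\;\forall b_i\,\theta
     &&\text{if }Q_i=\forall,\\
  \forall a_i\,\exists b_i\;\theta&\;\equiv\;\exists b_i\,\theta
     &&\text{if }Q_i=\exists.
\end{align*}
What remains is $Q_1b_1\cdots Q_nb_n\,M(b_1,\dots,b_n)$, which is $F$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth]
  \node (r) at (0,0) {$r$};
  \foreach \i in {1,2,3}{
    \node (u\i) at (2*\i,0.7) {$x_{\i}$};
    \node (d\i) at (2*\i,-0.7) {$\neg x_{\i}$};
  }
  \path (r) edge (u1) edge (d1)
        (u1) edge (u2) edge (d2)  (d1) edge (u2) edge (d2)
        (u2) edge (u3) edge (d3)  (d2) edge (u3) edge (d3)
        (u3) edge[loop right] (u3)  (d3) edge[loop right] (d3);
\end{tikzpicture}
\caption{The ladder for $n=3$. Each agent moves on its own copy.}
\label{fig:ladder}
\end{figure}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give PSPACE-completeness
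in combined complexity.

\subsection{Fixed and Tree-like Domains}

A domain is \emph{tree-like} if its graph is a tree directed away from the
initial state, with a self-loop added at each leaf. The second case below is
Theorem~5 of \citet{DFPZ}, and the first sharpens their PSPACE bound for
mapping complexity.

\begin{corollary}
For explicit domains and stop agent $B$, MBSD with target mappings is in PTIME
if both domains are fixed, and also if both are tree-like.
\end{corollary}

\begin{proof}
We bound $R$ in the proof of Theorem~\ref{thm:upper}. The set $X$ is determined
by the sets of states that the two agents have visited. Hence
$R\le|S||T|\,2^{|S|+|T|}$, a constant for fixed domains. In a tree-like domain,
the current state determines the set of visited states, so $R\le|S||T|$.
\end{proof}

\section{Related Work}\label{sec:related}

The problem and Theorems~\ref{thm:upper} and~\ref{thm:lower} are due to
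\citet{DFPZ}, and we keep several of their ideas. They record the targets met
so far and use the monotonicity of this record to obtain a horizon of the same
order as $N$. They also encode assignments as paths. In proving their auxiliary
QBF problem hard (their Proposition~1), they give each universal variable an
existential copy, tied to it by two clauses. Our reduction performs this
copying in the mapping itself. This removes the auxiliary problem, the need for
strictly alternating quantifiers, and the case analysis on clauses. Their extra
constraint against early stopping becomes the clause $x_n\vee\neg x_n$.

Treating the clauses of a quantified formula as reachability targets on a chain
of binary choices is the reduction of \citet{FH10} for generalized reachability
games; see also \citet{BFH26}. There the players move one shared token, so the
universal player directly affects which targets the opponent visits. Separated
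domains rule this out, which is why the copying conjuncts are present.

For games on graphs, \citet{AL04} showed that the space needed can be bounded
in terms of the longest simple path and the logarithm of the number of
vertices. They derived PSPACE-completeness for a fragment of \textsc{ltl} built
from eventualities. Lemma~\ref{lem:horizon} rests on the same principle, and
its proof is the standard pumping argument on a smallest tree, applied directly
to MBSD strategies. We use none of these results as a black box.

\section{Conclusion and Discussion}\label{sec:conclusion}

For explicit domains and stop agent $B$, the PSPACE-completeness of target
mappings follows from one pumping step and one quantifier simplification. The
proof also shows where separation matters. Theorem~\ref{thm:upper} uses only
that a growing set of at most $2k$ targets determines the truth of $\Phi$. It
therefore holds, with the same proof, for any Boolean combination of formulas
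$\Diamond\beta$, even when a Boolean formula $\beta$ mentions both domains.
Separation is an obstacle only for the lower bound, where two implications per
universal variable overcome it. Arbitrary \LTLf{} mappings have no such
monotone record in general, and our argument gives no polynomial horizon for
them.

\end{document}
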